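# Hölder exponents of approximate solution maps to polynomial fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a polynomial self-map, of degree at most $d$, of a convex set of diameter at most $\rho$, and let $0<\bar\varepsilon\le\rho$. We prove that the set $\{x:\|x-Tx\|\le\varepsilon\}$ is Hölder continuous in $\varepsilon\ge\bar\varepsilon$, for the Hausdorff distance, in three situations. The exponent is $1/(2d)$ if the space is Hilbert and $I-T$ is monotone. It is $1/d$ if the space is uniformly convex and $T$ is nonexpansive. It is $1/(d+d^2+\dots+d^k)$, with $k=\lfloor\rho/\bar\varepsilon\rfloor$, if $T$ is nonexpansive in an arbitrary normed space. The estimates are uniform in $T$ and do not involve the dimension. For $d\ge2$, the first two exponents are the best possible in such estimates when $\bar\varepsilon/\rho$ is small, and the third is optimal within a factor $4d$ when $\bar\varepsilon<\rho/2$.

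**Key words:** Hölder continuity, approximate fixed points, polynomial mappings, nonexpansive mappings, monotone mappings, vector variational inequalities

## 1. Introduction

Approximate solution sets are often more stable than exact ones. Attouch and Wets [3] proved Lipschitz estimates for them in convex minimization. Hölder estimates for scalar and vector equilibrium problems were given in [1, 2]. As an application, Anh, Nguyen, and Tam [2, Corollary 4.8] consider the sets

$$\Pi(\varepsilon,\mu)=\{x\in A:\|x-\varphi(x,\mu)\|\le\varepsilon\}$$

in a Hilbert space. They state that these sets are Lipschitz in $\varepsilon$, away from zero, when $\varphi(\cdot,\mu)$ is an affine self-map of $A$ and $I-\varphi(\cdot,\mu)$ is monotone. Affinity makes the displacement $\|x-\varphi(x,\mu)\|$ convex, and on a bounded set this convexity already accounts for the estimate. We therefore ask what monotonicity contributes when the map is not affine. Smoothness is no substitute for affinity, since the sets can jump for a $C^\infty$ nonexpansive map of an interval. Do they remain stable for polynomial maps of degree $d$, and with which exponent?

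The closest results known to us are Hölder error bounds for polynomial systems [6, 11] and the related Hölder regularity of fixed-point operators studied by Borwein, Li, and Tam [5]. The polynomial results in these papers are finite-dimensional, and their general explicit exponents deteriorate with the dimension. Moreover, a bound for the distance to one fixed solution set does not give continuity in $\varepsilon$, which can fail even for a quadratic self-map of $[0,1]$. In infinite dimensions, Bruck [8] showed that the approximate fixed-point sets of nonexpansive maps in uniformly convex spaces are almost convex. This property does not exclude jumps either.

We show that a bound on the degree, combined with monotonicity or nonexpansiveness, gives Hölder continuity on $[\bar\varepsilon,+\infty)$ for every convex domain of diameter at most $\rho$. The domain need not be closed, compact, or semialgebraic, and exact fixed points need not exist. Under the monotonicity hypothesis of [2], the best uniform exponent for $d\ge2$ and small $\bar\varepsilon/\rho$ is $1/(2d)$. For nonexpansive maps in uniformly convex spaces it is $1/d$. For nonexpansive maps in general normed spaces the exponent itself must depend on the tolerance: for fixed $d\ge2$ it is of order $d^{-\rho/\bar\varepsilon}$. To our knowledge, these questions have not been considered before.

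Section 2 contains the definitions and some elementary lemmas. In Section 3 we prove the three estimates and then give the examples showing their sharpness. Section 4 applies them to parametric fixed-point problems and vector variational inequalities.

## 2. Preliminaries

Throughout, $X$ is a real normed space with dual $X^*$, $A\subseteq X$ is a nonempty convex set with $\operatorname{diam}A\le\rho<\infty$, and $d\ge1$ is an integer. We write $B(x,r)$ for a closed ball and $H$ for the Hausdorff distance. For $T:A\to A$ we put

$$F=T-I,\qquad \Pi_T(\varepsilon)=\{x\in A:\|Fx\|\le\varepsilon\}.$$

Note that $\|Fx\|\le\rho$ on $A$. The space $X$ is uniformly convex if

$$\delta_X(t)=\inf\{1-\|a+b\|/2:\ \|a\|\le1,\ \|b\|\le1,\ \|a-b\|\ge t\}>0\qquad(0<t\le2).$$

**Definition 2.1** (a) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in A$.

(b) In a Hilbert space, $I-T$ is *monotone* if $\langle Fx-Fy,x-y\rangle\le0$ for all $x,y\in A$.

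(c) $T$ is *polynomial of degree at most $d$* if, for all $m\ge1$ and $a_0,\dots,a_m\in A$, the function

$$(t_1,\dots,t_m)\mapsto T\Big(a_0+\sum_i t_i(a_i-a_0)\Big),\qquad t_i\ge0,\quad \sum_i t_i\le1,$$

is a polynomial of total degree at most $d$ with coefficients in $X$.

Norm continuity is not required in (c), and $d=1$ gives the affine maps.

Suppose that (c) holds and that $E$ is a finite-dimensional affine subspace meeting $A$. Then $T$ agrees on $A\cap E$ with a single polynomial. Indeed, choose a simplex in $A\cap E$ having the same affine hull as $A\cap E$. The polynomial supplied by (c) agrees with $T$ near the barycenter. Hence it agrees with $T$ on every segment of $A\cap E$ issuing from the barycenter. In particular, $T$ is Lipschitz on $A\cap E$.

**Lemma 2.2** *Let $p(s)=\sum_{i=0}^Np_is^i$ with $p_i\in X$ and $N\ge1$, and put $\|p\|_{[0,r]}=\max_{0\le s\le r}\|p(s)\|$. Then*

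(a) $\|p\|_{[0,r]}\ge(r/4)^N\|p\|_{[0,1]}$ *for* $0<r\le1$;

(b) $\|p'\|_{[0,1]}\le2N^2\|p\|_{[0,1]}$;

(c) $\sum_i\|p_i\|\le\Lambda_N\|p\|_{[0,1]}$, *where $\Lambda_N\ge1$ depends only on $N$.*

**Proof** For $X=\mathbb R$, (a) follows from Chebyshev's growth inequality and (b) is Markov's inequality [4, Chapter 5]. The general case follows by applying functionals of norm one. Lagrange interpolation gives (c). □

Our main tool is Halpern's iteration [9] with a constant weight $s$, regarded as a function of $s$. For $x\in A$, define curves $u_i:[0,1]\to A$ by

$$u_0(s)=x,\qquad u_{i+1}(s)=(1-s)x+s\,Tu_i(s).\tag{2.1}$$

Clearly $\|u_i(s)-x\|\le s\rho$. Put $N_0=0$ and $N_i=d+d^2+\dots+d^i$.

**Lemma 2.3** *If $T$ is polynomial of degree at most $d$, then $u_i$ and $Tu_i$ are polynomials of degree at most $N_i$. Moreover, $u_{i+1}-u_i$ and $Tu_{i+1}-Tu_i$ are divisible by $s^{i+1}$.*

**Proof** Finitely many polynomial curves lie in a finite-dimensional section of $A$, where $T$ is a single polynomial. Composition with $T$ therefore multiplies degrees by at most $d$ and preserves congruences modulo powers of $s$. Both assertions follow by induction from

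$$N_{i+1}=d(N_i+1),\qquad u_1-u_0=sFx,\qquad u_{i+2}-u_{i+1}=s(Tu_{i+1}-Tu_i).\qquad\square$$

The next lemma reduces Hölder continuity to a local decrease of the displacement.

**Lemma 2.4** *Let $\bar\varepsilon,c>0$, $N\ge1$, and $0<r_0\le1$. Suppose that, whenever $\|Fx\|\ge\bar\varepsilon$ and $0<r\le r_0$, there is $u\in A$ with*

$$\|u-x\|\le r\rho,\qquad \|Fu\|\le\|Fx\|-cr^N.$$

*Then $\Pi_T(\bar\varepsilon)\ne\emptyset$ and, for $\varepsilon_1,\varepsilon_2\ge\bar\varepsilon$,*

$$H(\Pi_T(\varepsilon_1),\Pi_T(\varepsilon_2))\le\frac{\rho}{r_0}\Big(\frac{|\varepsilon_1-\varepsilon_2|}{c}\Big)^{1/N}.$$

**Proof** Finitely many steps with $r=r_0$ lead from any point into $\Pi_T(\bar\varepsilon)$. Now let $\varepsilon_1<\varepsilon_2$, so that $\Pi_T(\varepsilon_1)\subseteq\Pi_T(\varepsilon_2)$. Take $x\in\Pi_T(\varepsilon_2)\setminus\Pi_T(\varepsilon_1)$ and put $r=((\varepsilon_2-\varepsilon_1)/c)^{1/N}$. If $r\le r_0$, the hypothesis gives a point of $\Pi_T(\varepsilon_1)$ within $r\rho$ of $x$. Otherwise every point of $\Pi_T(\varepsilon_1)$ lies within $\rho\le r\rho/r_0$ of $x$. □

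## 3. Hölder continuity of approximate fixed-point mappings

We begin with nonexpansive maps. A displacement that hardly decreases forces the iterates to move almost along a straight path; this principle goes back to Ishikawa [10]. For the curves (2.1), the defect of straightness can be measured by a nondecreasing polynomial in $s$. This allows us to pass from long steps to short ones.

**Lemma 3.1** *Let $T:A\to A$ be nonexpansive and polynomial of degree at most $d$. Let $x\in A$, $\varepsilon=\|Fx\|$, $k\ge1$, and $\sigma>0$. Suppose that, for some $t\in[0,1]$,*

$$\|Tu_k(t)-x\|\le\varepsilon(1+t+\dots+t^k)-\sigma.\tag{3.1}$$

*Then, for $0<r\le1/2$,*

$$\|Fu_{k+1}(r)\|\le\varepsilon-\frac\sigma2\Big(\frac r4\Big)^{N_k}.$$

**Proof** Put $g_i(s)=\varepsilon(1+s+\dots+s^i)$.

**Step 1** We show that, for $0\le s\le s'\le1$,

$$\|Tu_i(s)-x\|\le g_i(s),\qquad \|Tu_i(s')-Tu_i(s)\|\le g_i(s')-g_i(s).\tag{3.2}$$

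This is clear for $i=0$. If it holds for $i$, then

$$u_{i+1}(s')-u_{i+1}(s)=s'\big(Tu_i(s')-Tu_i(s)\big)+(s'-s)\big(Tu_i(s)-x\big)$$

has norm at most $s'g_i(s')-sg_i(s)=g_{i+1}(s')-g_{i+1}(s)$. Nonexpansiveness gives the second inequality for $i+1$. The first follows from the second because $Tu_{i+1}(0)=Tx$.

**Step 2** Choose $\xi\in X^*$ with $\|\xi\|\le1$ and $\xi(Tu_k(r)-x)=\|Tu_k(r)-x\|$. Set

$$\Delta(s)=g_k(s)-\xi(Tu_k(s)-x).$$

This is a real polynomial of degree at most $N_k$. It is nonnegative and nondecreasing on $[0,1]$ by (3.2), and $\Delta(t)\ge\sigma$ by (3.1). Lemma 2.2(a) yields $\Delta(r)\ge\sigma(r/4)^{N_k}$.

By induction, $\|u_{k+1}(r)-u_k(r)\|\le r^{k+1}\varepsilon$. Therefore

$$\begin{aligned}\|Fu_{k+1}(r)\|&\le\|Tu_{k+1}(r)-Tu_k(r)\|+(1-r)\|Tu_k(r)-x\|\\&\le r^{k+1}\varepsilon+(1-r)\big(g_k(r)-\Delta(r)\big)\\&=\varepsilon-(1-r)\Delta(r),\end{aligned}$$

which proves the lemma. □

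**Theorem 3.2** *Let $X$ be any normed space, and let $T:A\to A$ be nonexpansive and polynomial of degree at most $d$. For $0<\bar\varepsilon\le\rho$, put $k=\lfloor\rho/\bar\varepsilon\rfloor$. Then $\Pi_T(\bar\varepsilon)\neq\emptyset$ and, for all $\varepsilon_1,\varepsilon_2\ge\bar\varepsilon$,*

$$H(\Pi_T(\varepsilon_1),\Pi_T(\varepsilon_2))\le16\rho\left(\frac{|\varepsilon_1-\varepsilon_2|}{(k+1)\bar\varepsilon-\rho}\right)^{1/(d+d^2+\dots+d^k)}.$$

**Proof** Let $\|Fx\|\ge\bar\varepsilon$. Since $\|Tu_k(1)-x\|\le\rho$, condition (3.1) holds with $t=1$ and $\sigma=(k+1)\bar\varepsilon-\rho>0$. Apply Lemma 3.1, and then Lemma 2.4 with $N=N_k$, $r_0=1/2$, and $c=4^{-N}\sigma/2$. □

To obtain exponents independent of $\bar\varepsilon$, we show that $F$ cannot be flat beyond order $d$ along the curves (2.1). The passage to a uniform bound is a standard limit argument of ultraproduct type, so the resulting constants are not explicit.

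**Lemma 3.3** *Let $d,n\ge1$ and $\bar\varepsilon>0$, and let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous with $\omega(0)=0$. There is $\kappa=\kappa(d,n,\bar\varepsilon,\omega)\in(0,1]$ with the following property. Suppose that*

(i) *$A$ is a convex set of diameter at most $1$ in a normed space;*

(ii) *$T:A\to A$ is polynomial of degree at most $d$, and $\|Fp-Fq\|\le\omega(\|p-q\|)$ on $A$;*

(iii) *$x\in A$ and $\|Fx\|\ge\bar\varepsilon$.*

*Then one of the coefficients of $s,s^2,\dots,s^d$ in $W_n(s):=Fu_n(s)-Fx$ has norm at least $\kappa$.*

**Proof** **Step 1** We show that these coefficients cannot all vanish, using only that $A$ is bounded and convex, $T$ is polynomial of degree at most $d$, and $v:=Fx\ne0$.

The polynomial $W_1(s)=F(x+sv)-v$ has degree at most $d$ and vanishes at $0$. If it were identically zero, then $F$ would equal $v$ on all of $A\cap(x+\mathbb Rv)$. By induction, $T^ix=x+iv\in A$ for every $i$, contradicting boundedness. Hence, as $s\downarrow0$,

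$$W_1(s)=bs^j+O(s^{j+1})\quad\text{with } b\ne0,\quad 1\le j\le d.$$

Put $\lambda_i(s)=s+\dots+s^i$. We claim that, for all $i\ge1$,

$$u_i(s)=x+\lambda_i(s)v+O(s^{j+1}),\qquad W_i(s)=bs^j+O(s^{j+1}).$$

The first relation is clear for $i=1$. If it holds for $i$, then $W_i(s)=W_1(\lambda_i(s))+O(s^{j+1})$, because $F$ is Lipschitz on finite-dimensional sections. This gives the second relation for $i$. The identity $u_{i+1}-x=s(u_i-x)+s(v+W_i)$ then gives the first for $i+1$. Taking $i=n$ completes this step.

**Step 2** If no $\kappa$ exists, there are data $(X_m,A_m,T_m,x_m)$ satisfying (i)–(iii) for which the $d$ coefficients tend to zero as $m\to\infty$. After translation, we may assume $x_m=0$.

Let $\mathcal X$ be the space of bounded sequences $(y_m)$, $y_m\in X_m$, modulo null sequences, with norm $\limsup_m\|y_m\|$. The classes of sequences with $y_m\in A_m$ form a bounded convex set $\mathcal A$. By (ii), the formula $\mathcal T[(y_m)]=[(T_my_m)]$ defines a self-map of $\mathcal A$.

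The coefficients of a polynomial of bounded degree on a simplex are fixed linear combinations of finitely many of its values. Thus the coefficients arising in Definition 2.1(c) for the maps $T_m$ form bounded sequences. Passing to their classes shows that $\mathcal T$ is polynomial of degree at most $d$. For the same reason, the coefficients of $W_n$ for $\mathcal T$ at $0$ are the classes of the corresponding coefficients for $T_m$. Those of $s,\dots,s^d$ vanish, while $\|\mathcal T0\|\ge\bar\varepsilon$. This contradicts Step 1. □

**Theorem 3.4** *Let $X$ be uniformly convex, and let $T:A\to A$ be nonexpansive and polynomial of degree at most $d$. For every $\bar\varepsilon>0$, the set $\Pi_T(\bar\varepsilon)$ is nonempty and*

$$H(\Pi_T(\varepsilon_1),\Pi_T(\varepsilon_2))\le L\rho\Big(\frac{|\varepsilon_1-\varepsilon_2|}{\rho}\Big)^{1/d}\qquad(\varepsilon_1,\varepsilon_2\ge\bar\varepsilon),$$

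*where $L$ depends only on $d$, $\bar\varepsilon/\rho$, and $\delta_X$.*

**Proof** By scaling, assume $\rho=1$. Let $v=Fx$ and $\varepsilon=\|v\|\ge\bar\varepsilon$. Apply Lemma 3.3 with $n=1$ and $\omega(s)=2s$. By Lemma 2.2(c), there is $t\in[0,1]$ with $\|W_1(t)\|\ge\kappa_1:=\kappa/\Lambda_d$. Since $\|W_1(t)\|\le2t$, we have $t\ge\kappa_1/2$. Put

$$w=\frac{T(x+tv)-Tx}{t}=v+\frac{W_1(t)}t.$$

Then $\|w\|\le\varepsilon$ and $\|w-v\|\ge\kappa_1\ge\kappa_1\varepsilon$. Hence $\|v+w\|\le2\varepsilon(1-\delta_X(\kappa_1))$, and

$$\|Tu_1(t)-x\|=\|v+tw\|\le(1-t)\varepsilon+t\|v+w\|\le\varepsilon(1+t)-\kappa_1\bar\varepsilon\,\delta_X(\kappa_1).$$

Thus (3.1) holds with $k=1$ and $\sigma=\kappa_1\bar\varepsilon\,\delta_X(\kappa_1)$. Since $N_1=d$, Lemmas 3.1 and 2.4 finish the proof. □

We now turn to the monotonicity hypothesis of [2]. No continuity of $T$ is assumed.

**Theorem 3.5** *Let $X$ be a Hilbert space, let $T:A\to A$ be polynomial of degree at most $d$, and let $I-T$ be monotone on $A$. For every $\bar\varepsilon>0$, the set $\Pi_T(\bar\varepsilon)$ is nonempty and*

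$$H(\Pi_T(\varepsilon_1),\Pi_T(\varepsilon_2))\le L\rho\Big(\frac{|\varepsilon_1-\varepsilon_2|}{\rho}\Big)^{1/(2d)}\qquad(\varepsilon_1,\varepsilon_2\ge\bar\varepsilon),$$

*where $L$ depends only on $d$ and $\bar\varepsilon/\rho$.*

**Proof** Again assume $\rho=1$, so that $\|F\|\le1$ on $A$.

**Step 1** We prove that

$$\|Fp-Fq\|^2\le8d\,\|p-q\|^{1/2}\qquad(p,q\in A).\tag{3.3}$$

Let $\delta=\|p-q\|>0$, $\tau=\sqrt\delta/d\le1$, and $z=p+\tau Fp\in A$. Lemma 2.2(b), applied on the segment from $p$ to $Tp$, gives $\|Fz-Fp\|\le2d^2\tau$. From $\langle Fz-Fq,z-q\rangle\le0$ we get $\tau\langle Fz-Fq,Fp\rangle\le2\delta$. Consequently,

$$\langle Fp-Fq,Fp\rangle\le2\delta/\tau+2d^2\tau=4d\sqrt\delta.$$

Interchanging $p$ and $q$ and adding gives (3.3).

**Step 2** Fix $x$ with $\|Fx\|\ge\bar\varepsilon$. Put

$$n=2d+1,\qquad u=u_n,\qquad W=W_n,\qquad \Lambda=\Lambda_{N_n},\qquad E=Tu_n-Tu_{n-1}.$$

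The polynomial $E$ is bounded by $1$ on $[0,1]$ and divisible by $s^n$. Hence $\|E(s)\|\le\Lambda s^n$ there. By (2.1),

$$(1-s)(u(s)-x)=s\big(Fu(s)-E(s)\big).$$

For $0<s<1$, monotonicity at the points $u(s)$ and $x$ therefore gives

$$\langle W(s),Fu(s)\rangle\le\langle W(s),E(s)\rangle\le2\Lambda s^n.$$

Expanding $\|Fx\|^2=\|Fu(s)-W(s)\|^2$, we obtain

$$\|Fx\|^2-\|Fu(s)\|^2\ge\|W(s)\|^2-4\Lambda s^{2d+1}.\tag{3.4}$$

**Step 3** By (3.3), Lemma 3.3 applies with a constant $\kappa$ depending only on $d$ and $\bar\varepsilon$. Let $\widehat W$ be the sum of the terms of $W$ of degree at most $d$, and put $a=4^{-d}\kappa/(2\Lambda_d)\le1$. Lemma 2.2(a) and (c) give

$$\|\widehat W\|_{[0,r]}\ge2ar^d,\qquad\|W(s)-\widehat W(s)\|\le2\Lambda s^{d+1}\qquad(0<r,s\le1).$$

Let $0<r\le r_0:=a^2/(8\Lambda)$. Then some $s\in(0,r]$ satisfies $\|W(s)\|\ge ar^d$. For this $s$, the right-hand side of (3.4) is at least $a^2r^{2d}/2$. Since $\|Fx\|+\|Fu(s)\|\le2$, it follows that

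$$\|Fu(s)\|\le\|Fx\|-\frac{a^2}4r^{2d},\qquad\|u(s)-x\|\le r.$$

Lemma 2.4 completes the proof. □

The rest of this section examines the hypotheses and the exponents. The first example shows that neither the polynomial structure nor nonexpansiveness suffices alone.

**Example 3.6** Let $A=[0,1]$. For $Fx=(1-x)(1+2x)/4$, the map $T=I+F$ is a quadratic self-map of $A$. Alternatively, take a $C^\infty$ function $F$ with $-1\le F'\le0$, $F=1/4$ on $[0,1/2]$, and $F(1)=0$. Then $T$ is a nonexpansive self-map and $I-T$ is monotone. In both cases $0\in\Pi_T(1/4)$, whereas $\Pi_T(\varepsilon)\subseteq(1/2,1]$ for $\varepsilon<1/4$. Thus $\Pi_T$ is discontinuous.

The exponent in Theorem 3.4 is attained on the real line.

**Example 3.7** The map $Tx=x+(1-x^d)/d$ is a nonexpansive self-map of $[0,1]$. For $0\le\eta\le1/d$ we have $\Pi_T(1/d-\eta)=[(d\eta)^{1/d},1]$. Hence no exponent larger than $1/d$ is possible when $\bar\varepsilon<1/d$.

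The additional factor $2$ in Theorem 3.5 is needed already in the plane.

**Example 3.8** Let $d\ge2$, $z=(1,1)$, and $A=\mathbb R^2_+\cap B(z,2)$. For $\mu\in[0,1]$ put

$$P_\mu(a)=\frac{a^d-\mu^d}d-\mu^{d-1}(a-\mu),\qquad G_\mu(a,b)=\Big(1-P_\mu'(a)\,b,\ P_\mu(a)-\frac bd\Big).$$

On $\mathbb R_+$, the function $P_\mu$ is nonnegative and strictly convex. Thus $D(a',a):=P_\mu(a')-P_\mu(a)-P'_\mu(a)(a'-a)$ is positive for $a'\ne a$. For $p=(a,b)$ and $p'=(a',b')$ in $A$, expansion gives

$$-\langle G_\mu p-G_\mu p',p-p'\rangle=b\,D(a',a)+b'D(a,a')+\frac{(b-b')^2}d\ge0.\tag{3.5}$$

Since $G_0z=0$, (3.5) implies $\langle G_0p,p-z\rangle<0$ for $p\in A\setminus\{z\}$. By compactness, there are $\gamma>0$ and $\mu_0\in(0,1)$ such that $\langle G_\mu p,p-z\rangle\le-\gamma$ whenever $p\in A$, $\|p-z\|\ge1$, and $\mu\le\mu_0$.

Let $m$ be a common bound for $\|G_\mu\|$ on $A$, and set

$$\tau=\min\{3^{1-d},\,1/m,\,2\gamma/m^2\},\qquad T_\mu=I+\tau G_\mu\quad(0\le\mu\le\mu_0).$$

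We check that $T_\mu(A)\subseteq A$. The coordinates of $T_\mu p$ are at least $a(1-3^{d-1}\tau)\ge0$ and $b(1-\tau/d)\ge0$. If $\|p-z\|\le1$, then $\|T_\mu p-z\|\le1+\tau m\le2$. Otherwise $\|T_\mu p-z\|^2\le4-2\tau\gamma+\tau^2m^2\le4$. By (3.5), $T_\mu$ therefore satisfies the hypotheses of Theorem 3.5.

If $a\le\mu$, the first coordinate of $G_\mu(a,b)$ is at least $1$. On the other hand,

$$\|G_\mu(0,0)\|=(1+P_\mu(0)^2)^{1/2}\le1+\mu^{2d}.$$

Measuring the distance from the origin, we find, for $0<\mu\le\mu_0$,

$$H\big(\Pi_{T_\mu}(\tau+\tau\mu^{2d}),\ \Pi_{T_\mu}(\tau-\tau\mu^{2d})\big)\ge\mu.$$

Letting $\mu\downarrow0$ shows that, for $\bar\varepsilon<\tau$, Theorem 3.5 fails with any exponent larger than $1/(2d)$.

The last example shows that the exponential dependence on $\rho/\bar\varepsilon$ in Theorem 3.2 is unavoidable. It uses the familiar fact that averaging independent copies of a random variable is nonexpansive for the Wasserstein distance, as in the contraction method [12].

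**Example 3.9** Let $d\ge2$, $R>2$, and $X=L^1[0,R]$. Let $A$ consist of the functions $x_Z(t)=\mathbb P(Z>t)$, where $Z$ is a random variable with values in $[0,R]$. The set $A$ is convex and has diameter $R$, and $x_Z$ determines the law of $Z$. Define

$$Tx_Z=x_{\min\{S,R\}},\qquad S=1+\frac{Z_1+\dots+Z_d}d,$$

where $Z_1,\dots,Z_d$ are independent copies of $Z$.

Expanding the $d$-fold product of a mixture of laws shows that $T$ is polynomial of degree at most $d$. We have $\|x_Z-x_{Z'}\|\le\mathbb E|Z-Z'|$, with equality for the quantile coupling. Taking $d$ independent copies of this coupling shows that $T$ is nonexpansive. Also $0\in\Pi_T(1)$.

For $a\ge0$ put

$$V(a)=\max_{i=0,1,2,\dots}(d-1)d^{\,i-1}(a-i).$$

We claim that *$\Pi_T$ is not Hölder continuous around $\varepsilon=1$ with any exponent larger than $1/V(R)$.*

**Step 1** The function $V$ is continuous and convex, with $V(0)=0$ and all slopes at least $1/2$. Inspecting the terms of the maximum shows that $V(a)>1$ exactly when $a>d/(d-1)$. In that range the term $i=1$ dominates the term $i=0$, so

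$$V(a)=dV(a-1)\quad\text{whenever }V(a)>1.\tag{3.6}$$

Fix $h>1$ with $V(R/h)>1$, and put $U(a)=V(a/h)$. Choose an integer $n$ with $\delta:=R/n\le(h-1)/3$.

**Step 2** Let $0<\eta<1$ and $x=x_Z\in\Pi_T(1-\eta)$. Put $p_j=\mathbb P(Z\ge j\delta)$ for $0\le j\le n$. For $0\le a\le R$, define

$$Q(a)=\max\Big\{p_{j_1}\cdots p_{j_d}:\ 0\le j_i\le n,\ \frac{\delta(j_1+\dots+j_d)}d\ge a-1-2\delta\Big\}.$$

The function $Q$ is nonincreasing. Rounding each $Z_i$ down to a multiple of $\delta$ gives

$$\mathbb P(S\ge a-\delta)\le(n+1)^dQ(a).\tag{3.7}$$

Let $y(t)=\mathbb P(S>t)$, $\ell=\int_R^{R+1}y$, and $\zeta=\int_0^R(x-y)_+$. Since $\mathbb ES-\mathbb EZ=1$,

$$1-\eta\ge\|Fx\|=\int_0^R(y-x)+2\zeta=1-\ell+2\zeta.$$

By (3.7), $\eta+2\zeta\le\ell\le(n+1)^dQ(R)$.

On the interval $((j-1)\delta,j\delta)$ we have $x\ge p_j$ and $y\le(n+1)^dQ(j\delta)$. Hence $p_j\le(n+1)^dQ(j\delta)+\zeta/\delta$. With $L=(n+1)^d(1+1/\delta)$, we conclude that

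$$p_j\le LQ(j\delta)\quad(1\le j\le n),\qquad\eta\le LQ(R).\tag{3.8}$$

**Step 3** Put

$$q=\max_{1\le j\le n}p_j^{1/U(j\delta)}\le1.$$

Since $Q(R)>0$ and $R>1+2\delta$, we have $q>0$. Also $p_j\le q^{U(j\delta)}$ for $0\le j\le n$.

Suppose $U(a)>1$, so that $a>h$. For every tuple admitted in $Q(a)$, convexity, the bound on the slopes, and (3.6) give

$$\sum_{i=1}^dU(j_i\delta)\ge dU(a-h+\delta)\ge dU(a-h)+\frac{d\delta}{2h}\ge U(a)+\frac\delta h.$$

Thus

$$Q(a)\le q^{U(a)+\delta/h}\quad\text{whenever }U(a)>1.\tag{3.9}$$

For $j\ge1$ we have $p_j\le\mathbb EZ/\delta=\|x\|/\delta$. Hence there is $r_0>0$, independent of $x$ and $\eta$, such that $\|x\|\le r_0$ implies $Lq^{\delta/h}<1$.

Assume $\|x\|\le r_0$. By (3.8) and (3.9), $p_j<q^{U(j\delta)}$ whenever $U(j\delta)>1$. The maximum defining $q$ is therefore attained at an index with $U(j\delta)\le1$. At that index, $q\le p_j\le\|x\|/\delta$. Using (3.8) and (3.9) at $a=R$, we get $\eta\le(\|x\|/\delta)^{U(R)}$. Consequently,

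$$H(\Pi_T(1),\Pi_T(1-\eta))\ge\operatorname{dist}(0,\Pi_T(1-\eta))\ge\min\{r_0,\ \delta\,\eta^{1/V(R/h)}\}.$$

Since $h$ may be taken arbitrarily close to $1$, the claim follows.

**Corollary 3.10** *Let $d\ge2$, $0<\bar\varepsilon<\rho/2$, and $k=\lfloor\rho/\bar\varepsilon\rfloor$. Let $\theta^*$ be the supremum of the exponents with which $\Pi_T$ is Hölder continuous on $[\bar\varepsilon,+\infty)$ for all $X$, $A$, and $T$ as in Theorem 3.2, the constant being allowed to depend on $T$. Then*

$$\frac1{d+d^2+\dots+d^k}\le\theta^*\le\frac{4d}{d+d^2+\dots+d^k}.$$

**Proof** The lower bound is Theorem 3.2. For $2<R<\rho/\bar\varepsilon$, rescale Example 3.9 to have diameter $\rho$. The tolerance $1$ becomes $\rho/R>\bar\varepsilon$, so $\theta^*\le1/V(R)$. Letting $R\uparrow\rho/\bar\varepsilon$ gives

$$1/\theta^*\ge V(k)\ge(d-1)d^{k-2}.$$

Finally, $N_k\le d^{k+1}/(d-1)\le4d\,(d-1)d^{k-2}$. □

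## 4. Applications

The constants in Section 3 do not depend on the individual map. We can therefore let the map vary with a parameter, and we can take unions over scalarizations. Below, $M$ is a subset of a normed space and $0<\bar\varepsilon\le\rho$.

### 4.1. Parametric fixed-point problems

Let $\varphi:A\times M\to A$, and let $\Pi(\varepsilon,\mu)$ be as in Section 1.

**Corollary 4.1** *Assume that every $\varphi(\cdot,\mu)$ is polynomial of degree at most $d$ and that, for some $h,\beta>0$,*

$$\|\varphi(x,\mu_1)-\varphi(x,\mu_2)\|\le h\|\mu_1-\mu_2\|^\beta\qquad(x\in A,\ \mu_1,\mu_2\in M).$$

*Assume also one of the following:*

(a) *$X$ is a Hilbert space, every $I-\varphi(\cdot,\mu)$ is monotone, and $\theta=1/(2d)$;*

(b) *$X$ is uniformly convex, every $\varphi(\cdot,\mu)$ is nonexpansive, and $\theta=1/d$;*

(c) *every $\varphi(\cdot,\mu)$ is nonexpansive, and $\theta=1/N_{\lfloor\rho/\bar\varepsilon\rfloor}$.*

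*Then $\Pi$ has nonempty values on $[\bar\varepsilon,+\infty)\times M$, and there is $L>0$ such that, on this set,*

$$H(\Pi(\varepsilon_1,\mu_1),\Pi(\varepsilon_2,\mu_2))\le L\big(|\varepsilon_1-\varepsilon_2|+h\|\mu_1-\mu_2\|^\beta\big)^\theta.$$

**Proof** We have $\Pi(\varepsilon_1,\mu_1)\subseteq\Pi(\varepsilon_1+h\|\mu_1-\mu_2\|^\beta,\mu_2)$. Compare the larger set with $\Pi(\varepsilon_2,\mu_2)$ by Theorem 3.5, 3.4, or 3.2, respectively. Then interchange the indices. □

**Remark 4.2** For bounded $A$, case (a) extends the Hölder continuity in [2, Corollary 4.8] from affine maps to every degree. For $d=1$, the Lipschitz estimate stated there is stronger. By Example 3.8, the best exponent in $\varepsilon$ drops from $1$ to $1/4$ as soon as quadratic maps are allowed.

### 4.2. Vector variational inequalities

Let $X$ be a Hilbert space, $Y$ a normed space, and $C\subset Y$ a pointed closed convex cone with a nonzero interior point $e$. Let $C^*$ be the dual cone and put $B_e^*=\{\xi\in C^*:\xi(e)=1\}$. Given $\phi:A\times M\to L(X,Y)$, consider the problem

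(VVI): find $x\in A$ such that $\phi(x,\mu)(y-x)\notin-\operatorname{int}C$ for all $y\in A$.

Let $\phi_\xi(x,\mu)\in X$ represent the functional $\xi\circ\phi(x,\mu)$, and put

$$\Gamma(\varepsilon,\mu)=\{x\in A:\|\phi_\xi(x,\mu)\|\le\varepsilon\text{ for some }\xi\in B_e^*\}.$$

**Corollary 4.3** *Assume that there are $\tau,h,\beta>0$ such that, for every $\xi\in B_e^*$,*

(a) *$\phi_\xi(\cdot,\mu)$ is monotone and polynomial of degree at most $d$ on $A$, for all $\mu\in M$;*

(b) *$x-\tau\phi_\xi(x,\mu)\in A$ for all $(x,\mu)\in A\times M$;*

(c) *$\|\phi_\xi(x,\mu_1)-\phi_\xi(x,\mu_2)\|\le h\|\mu_1-\mu_2\|^\beta$ for all $x\in A$ and $\mu_1,\mu_2\in M$.*

*Then $\Gamma(0,\mu)$ is the solution set of* (VVI)*. Moreover, on $[\bar\varepsilon,+\infty)\times M$,*

$$H(\Gamma(\varepsilon_1,\mu_1),\Gamma(\varepsilon_2,\mu_2))\le L\big(|\varepsilon_1-\varepsilon_2|+h\|\mu_1-\mu_2\|^\beta\big)^{1/(2d)},$$

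*where $L$ depends only on $d$, $\rho$, $\tau$, and $\bar\varepsilon$.*

**Proof** By convex separation (see [2, Lemma 2.6]), $x$ solves (VVI) if and only if some $\xi\in B_e^*$ satisfies $\langle\phi_\xi(x,\mu),y-x\rangle\ge0$ for all $y\in A$. Testing with $y=x-\tau\phi_\xi(x,\mu)$ shows that this is equivalent to $\phi_\xi(x,\mu)=0$.

For each $\xi$, Corollary 4.1(a) applies to the map $x-\tau\phi_\xi(x,\mu)$ at tolerances $\tau\varepsilon$. Its constant comes from Theorem 3.5 and is independent of $\xi$. The set $\Gamma(\varepsilon,\mu)$ is the union over $\xi$ of the corresponding approximate fixed-point sets. The estimate now follows from

$$H\Big(\bigcup_\xi S_\xi,\ \bigcup_\xi S'_\xi\Big)\le\sup_\xi H(S_\xi,S'_\xi).\qquad\square$$
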